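# Approximate Range Counting and Maximum Discrepancy Without Paying for Every Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $m$ points in $\mathbb R^d$ can have $\Theta(1/\varepsilon^d)$ halfspaces, and $\Theta(1/\varepsilon^{d+1})$ balls, that differ pairwise in an $\varepsilon$ fraction of the points. The best known methods for additive-error range counting in logarithmic time, and for maximizing discrepancy, pay for each of these ranges. We show that this is unnecessary when the locations are well distributed and only the weights or colors are adversarial.

For random points with arbitrary bounded weights, halfspace queries can be answered in $O(\log(1/\varepsilon))$ time with space $O(\varepsilon^{-2d/(d+1)}+(\log m/(\varepsilon^2m))^d)$. In particular, linear space gives an error of $\tilde O(m^{1/2-1/(2d)})$ points, instead of $O(m^{1-1/d})$. Up to logarithmic factors, the first term is necessary for every structure whenever it dominates, and the second is necessary for every search tree. We also find an $O(\varepsilon)$-approximate maximum discrepancy disk on evenly spread planar data in $\tilde O(m+1/\varepsilon^2)$ time, improving on $\tilde O(m+1/\varepsilon^3)$.

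## 1 Introduction

Fix a dimension $d\ge2$ and a set $X\subset[0,1]^d$ of $m$ points. The points may carry weights $\omega(x)\in[-1,1]$, in which case a range $h$ has mass $\nu(h)=\frac1m\sum_{x\in X\cap h}\omega(x)$. Or they may be colored, $X=R\cup B$. Then $h$ contains fractions $\mu_R(h)$ and $\mu_B(h)$ of the two colors, and receives the score $\Phi(h)=\phi(\mu_R(h),\mu_B(h))$.

We allow any Lipschitz $\phi$ that can be evaluated in constant time. Examples are $|\mu_R-\mu_B|$, and Kulldorff's likelihood ratio [Kul97] with its arguments kept away from $0$ and $1$. We study two problems.

- **Problem** $\varepsilon$-Halfspace-Counting: *Store $(X,\omega)$ so that $\nu(h)$ can be estimated within $O(\varepsilon)$ for any query halfspace $h$.*
- **Problem** $\varepsilon$-Max-Ball: *Find a ball whose score is within $O(\varepsilon)$ of the largest score of any ball.*

In the plane, the second problem is the circular spatial scan statistic. Matheny and Phillips [MP21] solve the first with $O(1/\varepsilon^d)$ space and $O(\log(1/\varepsilon))$ query time. After lifting balls to halfspaces, their method solves the second in $\tilde O(m+1/\varepsilon^{d+1})$ time.

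Both bounds match the number of ranges distinguishable at accuracy $\varepsilon$. That number is no smaller for uniformly distributed points than for the worst point set, so it is tempting to regard the bounds as final even for tame locations. We ask: *must one pay for every range when only the colors are worst-case?*

We use two notions of tame locations, each with a constant $\Lambda$.

- **Random:** the points are drawn independently from distributions whose average has a density $p\le\Lambda$. The density need not be known or continuous.
- **Spread:** every cube of the grid of side $\varepsilon$ contains at most a $\Lambda\varepsilon^d$ fraction of the set. The pixels of an image are an example.

Weights and colors are chosen after the locations are seen. An adversary may, for instance, make many thin slabs or annuli monochromatic.

**Our Results.** The answer is no, both for space and for time. All counting structures in the table have logarithmic query time.

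| Quantity | Locations | From [MP21] | Here |
|---|---|---|---|
| halfspace counting, space | random | $\varepsilon^{-d}$ | $\varepsilon^{-2d/(d+1)}+\big(\frac{\log m}{\varepsilon^2m}\big)^d$ |
| halfspace counting, space | spread | $\varepsilon^{-d}$ | $\varepsilon^{-2d/(d+1)}$ |
| ball counting, space | spread | $\varepsilon^{-d-1}$ | $\tilde O(\varepsilon^{-2})$ |
| $\varepsilon$-Max-Ball, time | $R,B$ spread | $\tilde O(m+\varepsilon^{-d-1})$ | $\tilde O(m+\varepsilon^{-d})$ |

These are Theorems 5, 8 and 9. The quantity $\varepsilon^{-2d/(d+1)}$ is the optimal size of an $\varepsilon$-sample for halfspaces [Ale90, Mat95]. So where that term dominates, logarithmic query time needs no more space than the sample alone. A spread set has $m=\Omega(\varepsilon^{-d})$, so the last row is near-linear time.

Section 5 gives the lower bounds. It also shows that search trees need $\tilde\Omega(\varepsilon^{-d})$ space for worst-case locations, so some assumption is needed.

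**Relation to Prior Work.** Exact halfspace counting with query time $Q$ is possible in space $\tilde O(m+(m/Q)^d)$ [Mat93]. The classical lower bounds for range searching use uniformly distributed points with arbitrary weights [Cha89, AMX12], which is our setting. Theorem 5 says that on these instances an error of $\sqrt Q$ points saves as much space as a query time of $Q$. Blurring the boundary of the range by $\varepsilon$ leads again to tables of size $\varepsilon^{-d}$ [FM10].

The hardness results in [MP21] assume the 3SUM and APSP hypotheses, which have since been refuted [AV26]. Other conditional lower bounds for halfspaces appear in [FPR26, MOP26, Fis26]; these reductions place the points specially. For disks on an image, one fast Fourier transform per radius again costs $\tilde O(\varepsilon^{-3})$. Faster multiscale scans [ADH05] preserve detection power under a noise model, rather than the optimum to additive error $\varepsilon$.

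Our tools come from three places.

- Integration over hyperplanes and spheres is smoothing [Nat86], a fact also behind Fourier lower bounds in discrepancy theory [BC87]. Adaptive piecewise polynomial approximation is due to Birman and Solomyak [BS67].
- We replace a weighted sample by a function using the duality proof of the dense model theorem [Gow10, RTTV08]. A related use for adversarially modified samples is in [BLMT22].
- Sparse Fourier transforms [GL89, GMS05, HIKP12] have been used to find the peak of a correlation [HAKI12]. We apply them to the interpolation errors of the counting function.

## 2 Background and Notation

**Conventions.** Constants may depend on $d$, $\Lambda$ and the Lipschitz constant of $\phi$, and $\varepsilon$ is sufficiently small. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(m/\varepsilon)$. High probability means $1-m^{-c}$ for any chosen constant $c$.

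We work on a real RAM with a floor function and unit-cost semialgebraic operations of constant size. Exponentials and Bessel functions are needed only to accuracy $\varepsilon^{O(1)}$, which takes polylogarithmic time.

Write $e(t)=\exp(2\pi\mathrm it)$ and $\hat f(k)=\int f(x)e(-k\cdot x)\,dx$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

**Sampling Properties.** A *$w$-shell* is the set of points within distance $w$ of a hyperplane or of a sphere, possibly of radius zero. A point set has *light shells* if every $\varepsilon$-shell contains an $O(\varepsilon)$ fraction of it. Spread sets have light shells, since a shell meets $O(\varepsilon^{1-d})$ grid cubes.

**Lemma 1.** *Let $X$ be random, let $(\log m)/m\le w\le1$, and let $N_w$ be the largest number of points in a $w$-shell. There is a constant $C$ such that $\Pr[N_w>t]\le m^{O(1)}2^{-t}$ for $t\ge Cwm$. With high probability $N_w=O(wm)$, and every cube of side $w$ contains $O(w^dm+\log m)$ points.*

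*Proof.* Replace spheres of radius much larger than $1/w$ by hyperplanes, and round all parameters. This gives $m^{O(1)}$ fixed sets of volume $O(w)$ such that, inside the unit cube, every $w$-shell lies in one of them. Apply the Chernoff bound and a union bound to these sets, and to the grid cubes of side $w$. ∎

We also use symmetrization and contraction [LT91, Lemma 6.3 and Theorem 4.12]. Let $x_j$ be independent points, $s_j$ independent uniform signs, $\mathcal G$ a countable uniformly bounded class of functions, and $q\ge1$. Then

$$\Big\|\sup_{g\in\mathcal G}\Big|\sum_j\big(|g(x_j)|-\mathsf E|g(x_j)|\big)\Big|\Big\|_q\le4\Big\|\sup_{g\in\mathcal G}\Big|\sum_js_jg(x_j)\Big|\Big\|_q.\tag{1}$$

**Quadtrees and Polynomials.** Halving all sides of a root cube $i$ times gives the cubes of *level* $i$. Put $L=\lceil\log_2(1/\varepsilon)\rceil$. The *knots* of a cube form the equispaced grid with $d$ points per side, corners included. A polynomial of degree less than $d$ in each variable is determined by its values at the knots. On the cube it is bounded by a constant times the largest of their absolute values.

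Let $\operatorname{err}(g,Q)$ be the least uniform error on $Q$ of an approximation to $g$ by a polynomial of total degree less than $d$. For a cube $Q\subset\mathbb R^d$ of side $\ell$, the Sobolev inequality and the Bramble–Hilbert lemma [BS08, Chapter 4] give

$$\|g\|_{L^\infty(Q)}=O\Big(\sum_{|\alpha|\le d}\ell^{|\alpha|-d/2}\|\partial^\alpha g\|_{L^2(Q)}\Big),\tag{2}$$

$$\operatorname{err}(g,Q)=O\Big(\ell^{d/2}\sum_{|\alpha|=d}\|\partial^\alpha g\|_{L^2(Q)}\Big).\tag{3}$$

## 3 Approximate Halfspace Range Counting in Small Space

In this section $X$ is spread, or it is random and $\varepsilon\ge(\log m)/m$. In either case we may assume that it has light shells.

Divide the halfspaces into $2d$ classes by the position and sign of the largest coordinate of the normal. After a symmetry of the unit cube, a class consists of halfspaces

$$h_{a,t}=\{(x',x_d):x_d+a\cdot x'\le t\},\qquad a\in[-1,1]^{d-1}.$$

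Clamping $t$ to $[-d,d]$ does not change the count. So it suffices to approximate $F_\omega(a,t)=\nu(h_{a,t})$ on the root cube $Q_0=[-d,d]^d$.

Our structure is a quadtree on $Q_0$ with a polynomial at each leaf. For $d=2$ the polynomials are linear. A query descends to its leaf and evaluates the polynomial there. In the algorithm, $C$ is a sufficiently large constant.

> **Algorithm 1: FitTree**
> 1. Estimate $F_\omega$ within $\varepsilon$ at all knots of level $L$.
> 2. Starting with $Q=Q_0$, look for a polynomial of total degree less than $d$ that matches all estimates in $Q$ within $C\varepsilon$.
> 3. If there is one, store it at the leaf $Q$. Otherwise recurse on the children of $Q$.

**Lemma 2.** *The tree has depth at most $L$, and it answers every query with error $O(\varepsilon)$.*

*Proof.* Since shells are light, $F_\omega$ varies by $O(\varepsilon)$ on a cube of level $L$. A constant therefore passes the test at that level. Now take a level-$L$ cube inside a leaf. At its knots, the stored polynomial is within $O(\varepsilon)$ of a single value of $F_\omega$. The same then holds throughout that cube. ∎

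**Complexity Analysis.** First suppose that the mass is given by a function. The next lemma shows that, however rough the function is, few cubes of each level have a large approximation error.

**Lemma 3.** *Let $f\in L^2$ be supported in $[-1,2]^d$, and let $F(a,t)=\int_{h_{a,t}}f$. Then for every $i\ge0$,*

$$\sum_{Q\text{ of level }i}\operatorname{err}(F,Q)^2=O\big(2^{-i}\|f\|_2^2\big).$$

*Proof.* Assume $\|f\|_2=1$. Let $v_j$ be the step function $\mathbf 1_{[0,\infty)}$ convolved with the kernel whose Fourier transform is $\chi(s/2^j)$. Put $\psi_0=v_0$ and $\psi_j=v_j-v_{j-1}$ for $j\ge1$. By dominated convergence, $F=\sum_jF_j$ pointwise, where

$$F_j(a,t)=\int f(x)\,\psi_j(t-x_d-a\cdot x')\,dx.$$

For $j\ge1$, the function $\hat\psi_j(s)$ is $O(2^{-j})$ and is supported on $2^{j-1}\le|s|\le2^{j+1}$. The Fourier transform of $F_j$ in $t$ is $\hat\psi_j(s)\hat f(sa,s)$. Plancherel's theorem and the substitution $k'=sa$ give

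$$\|F_j\|_{L^2(\mathbb R^d)}^2=\iint|\hat\psi_j(s)|^2\,|s|^{1-d}\,|\hat f(k',s)|^2\,dk'\,ds=O(2^{-j(d+1)}).$$

A derivative in $t$ multiplies $\hat\psi_j$ by $2\pi\mathrm is$. A derivative in $a_l$ does the same and also replaces $f$ by $-x_lf$, whose norm is $O(1)$. Hence, for $|\alpha|\le d$,

$$\|\partial^\alpha F_j\|_{L^2(Q_0)}=O\big(2^{j(|\alpha|-(d+1)/2)}\big).\tag{4}$$

This also holds for $j=0$, because $\psi_0$ and its derivatives are bounded and $\|f\|_1=O(1)$.

Consider the vector of errors $\operatorname{err}(F_j,Q)$, indexed by the cubes of level $i$. For $j\le i$, its Euclidean norm is $O(2^{-id/2}2^{j(d-1)/2})$ by (3) and (4). For $j>i$, approximate $F_j$ by zero and apply (2) on the cubes of level $j$. This bounds the norm by $O(2^{jd/2}2^{-j(d+1)/2})=O(2^{-j/2})$. The error is subadditive, and both geometric series sum to $O(2^{-i/2})$. ∎

**Sampling Error.** A weighted point set has no density, but we only need a function with nearly the same halfspace masses. For spread $X$, distribute the mass $\nu(Q)$ uniformly over each grid cube $Q$. This gives $|f|\le\Lambda$ and changes every halfspace mass by $O(\varepsilon)$.

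A random set may have far fewer than $\varepsilon^{-d}$ points, and then this histogram has too large a norm. We obtain a better function by duality. It is used only in the analysis.

**Lemma 4.** *Let $X$ be random, and put $w=\min(1,\varepsilon^2m/\log m)$. With high probability, for every weighting $\omega$ there is a function $f$ supported in $[-1,2]^d$ such that*

$$\Big|\nu(h)-\int_hf\Big|=O(\varepsilon)\ \text{ for all halfspaces }h,\qquad\|f\|_2^2=O\big(1+\varepsilon^2/w^{d+1}\big).$$

*Proof.* Note that $w\ge(\log m)/m$. A *slab* will mean the set difference of two translates of a halfspace, of width at most $w$. Let $\mathcal G$ be the convex hull of the functions $\pm\mathbf 1_S$ over all slabs $S$, and put

$$Z=\sup_{g\in\mathcal G}\Big(\frac1m\sum_{x\in X}|g(x)|-\int|g|\,p\Big).$$

A small perturbation shows that rational parameters give the same supremum, so (1) applies. Take $q=\Theta(\log m)$.

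The sum on the right of (1) is linear in $g$, so it suffices to take that supremum over single slabs. Given $X$, slabs cut out $m^{O(1)}$ subsets, each of size at most $N_w$. By Khintchine's inequality, the conditional $L^q$ norm of the supremum is at most $m^{O(1/q)}\sqrt{qN_w}$. Lemma 1 gives $\|N_w\|_q=O(wm)$. Thus

$$\|Z\|_q=O\big(\sqrt{w\log m/m}\big)=O(\varepsilon).$$

By Markov's inequality, $Z=O(\varepsilon)$ with high probability. This event does not involve the weights.

Now fix any $\omega$. For every $g\in\mathcal G$,

$$\min_{|f_0|\le p}\Big(\int g\,d\nu-\int gf_0\Big)=\int g\,d\nu-\int|g|\,p\le Z.$$

The set $\{f_0:|f_0|\le p\}$ is convex and weakly compact in $L^2$, and $\mathcal G$ is convex. By the minimax theorem, a single $f_0$ works for all $g$. So the signed measure $\lambda=\nu-f_0$ satisfies $|\lambda(S)|\le Z$ for every slab $S$.

Let $K$ be the uniform probability density on the ball of radius $w$ about the origin, and set $f=f_0+\lambda*K$. Then

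$$\nu(h)-\int_hf=\int\big(\lambda(h)-\lambda(h-y)\big)K(y)\,dy.$$

The difference in the integrand is $\pm\lambda(S)$ for a slab $S$, so the error is at most $Z$.

Finally, $f=f_0-f_0*K+\nu*K$. The first two terms have norm $O(1)$. For the third, Lemma 1 gives

$$\|\nu*K\|_2^2\le\|\nu*K\|_1\,\|\nu*K\|_\infty=O\Big(1+\frac{\log m}{mw^d}\Big)=O\Big(1+\frac{\varepsilon^2}{w^{d+1}}\Big).\qquad∎$$

**Size and Runtime.** Let $f$ be the histogram or the function of Lemma 4, and put $A=1+\|f\|_2^2/\varepsilon^2$. Since $|F-F_\omega|=O(\varepsilon)$ and $C$ is large, Algorithm 1 splits $Q$ only if $\operatorname{err}(F,Q)>\varepsilon$. By Lemma 3, the number of split cubes is

$$\sum_iO\big(\min(2^{id},\,2^{-i}A)\big)=O\big(A^{d/(d+1)}\big).$$

For Step 1 we temporarily build the structure of [MP21]. With high probability it estimates the fraction of a point set in any halfspace within $\varepsilon$. Its query time is $O(\log(1/\varepsilon))$ and its expected construction time is $\tilde O(m+\varepsilon^{-d})$. We apply it, with accuracy $\varepsilon/4$, to two samples of size $\tilde O(\varepsilon^{-2})$, drawn in proportion to the positive and the negative weights.

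Step 2 is a linear program with $O(1)$ variables, and takes time linear in the number of estimates in $Q$ [Meg84]. Each level therefore costs $O(\varepsilon^{-d})$.

**Theorem 5.** *Let $X$ be random and $\varepsilon\ge(\log m)/m$. With high probability, every weighting $\omega:X\to[-1,1]$ has a structure for $\varepsilon$-Halfspace-Counting with $O(\log(1/\varepsilon))$ query time and size*

$$O\Big(\varepsilon^{-2d/(d+1)}+\Big(\frac{\log m}{\varepsilon^2m}\Big)^d\Big).$$

*For spread $X$ the size is $O(\varepsilon^{-2d/(d+1)})$. In both cases the structure can be built, with high probability, in $\tilde O(m+\varepsilon^{-d})$ expected time.*

Taking $\varepsilon m=\sqrt{m^{1-1/d}\log m}$ gives linear space. In the plane this is an error of $\tilde O(m^{1/4})$ points.

**Finding the Maximum Range.** Suppose $R$ and $B$ have been preprocessed separately. We can overlay their trees and optimize the difference of the two polynomials on each cube. This maximizes $|\mu_R-\mu_B|$ over halfspaces within $O(\varepsilon)$, in time linear in the two sizes. Any two stored spread sets can thus be compared in $O(\varepsilon^{-2d/(d+1)})$ time.

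## 4 Approximate Ball Range Counting and a Faster Scan

Algorithm 1 examines every range before discarding most of them. For balls we will find the important cubes directly.

Let $\mu$ be the uniform measure on a set of at most $m$ points with light shells. Let $\kappa=\sum_Q\mu(Q)^2$, summed over the grid cubes of side $\varepsilon$. We always have $\kappa=\Omega(\varepsilon^d)$, and spread sets have $\kappa=O(\varepsilon^d)$.

**Bounding the Radii.** Call the $2d$ points $\pm2d\,\mathbf e_l$ *poles*. A ball that does not contain the unit cube lies in a halfspace $\{x:\theta\cdot x\le\sqrt d\}$ with $|\theta|=1$. Some pole $\mathbf p$ has $\theta\cdot\mathbf p\ge2\sqrt d$, and so is at distance at least $1$ from the ball.

We build one structure for each pole. With $o=(\frac12,\dots,\frac12)$, apply the inversion

$$x\mapsto o+\frac{x-\mathbf p}{2|x-\mathbf p|^2}.$$

The balls at distance at least $1$ from $\mathbf p$ become exactly the balls whose center $c$ and radius $r$ satisfy $r<|c-o|\le\frac12-r$. Call these pairs $(c,r)$ *admissible*. They lie in the root cube $[0,1]^{d+1}$.

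Round the inverted points to the grid $U^{-1}\mathbb Z^d$, where $U=2^L$, and from now on write $\mu$ for the result. The inversion is bi-Lipschitz near the unit cube and preserves the family of spheres and hyperplanes. So shells remain light, and rounding changes the mass of each ball by $O(\varepsilon)$.

Each new point receives mass from $O(1)$ old grid cubes, and each old cube feeds $O(1)$ new points. Hence $\sum_x\mu(\{x\})^2=O(\kappa)$. Since $\hat\mu$ has period $U$ in each coordinate, Parseval's identity gives

$$\int_{|k|\le2U}|\hat\mu(k)|^2\,dk=O(E),\qquad E:=\kappa U^d=\Omega(1).\tag{5}$$

Using fast Fourier transforms, we tabulate all derivatives of $\hat\mu$ of order $O(L)$ at the integer points of one period. This takes $\tilde O(m+U^d)$ time. Taylor's formula then evaluates $\hat\mu(k)$ at any real $k$, to accuracy $\varepsilon^{O(1)}$, in polylogarithmic time.

**A Sparse Sequence of Corrections.** Let $F(c,r)$ be the mass of the ball with center $c\in\mathbb R^d$ and radius $r\in[0,1]$. Light shells imply

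$$|F(z)-F(z')|=O(|z-z'|+\varepsilon).\tag{6}$$

The Fourier transform of the unit ball is $\beta(|k|)$, where $\beta(s)=s^{-d/2}J_{d/2}(2\pi s)$. Define

$$g_k(c,r)=r^d\beta(r|k|)\,e(k\cdot c),\qquad G_i(z)=\int\chi(|k|/2^i)\,\hat\mu(k)\,g_k(z)\,dk.$$

Thus $G_i$ is $F$ convolved in $c$ with a Schwartz kernel of integral $1$ at scale $2^{-i}$. By (6), $|G_L-F|=O(\varepsilon)$.

Extend the cubes of each level periodically to $\mathbb R^d\times[0,1]$. Let $I_i$ denote interpolation at the knots on each cube of level $i$. By (6) again, $|I_LG_L-F|=O(\varepsilon)$. We write

$$I_LG_L=\sum_{i=0}^LW_i,\qquad W_0=I_0G_0,\quad W_i=I_iG_i-I_{i-1}G_{i-1}.$$

Each correction $W_i$ is determined by its values at the knots of level $i$. Put $N=\max(1,2^{i-1})$. For each of the $O(N)$ level-$i$ knots $z$ in $[0,1/N]^d\times[0,1]$, define the *layer*

$$y_z(u)=W_i\big(z+(u/N,0)\big),\qquad u\in\mathbb Z^d.$$

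A layer has a fixed radius and a grid of centers. The entries with $u\in\{0,\dots,N-1\}^d$ cover all level-$i$ knots in the root cube.

**Lemma 6.** *Every layer satisfies $\|y_z\|_2^2=O(E/N)$. Its Fourier series $\sum_uy_z(u)e(u\cdot\xi)$ converges absolutely, and can be evaluated at any $\xi$ to accuracy $\varepsilon^{O(1)}$ in polylogarithmic time.*

*Proof.* By the standard Bessel asymptotics, $\beta$ and each of its derivatives are $O((1+s)^{-(d+1)/2})$. For $l\le d$, the $l$-th derivative of $r^d\beta(r|k|)$ in $r$ is a combination of the terms

$$|k|^{l-d}(r|k|)^{d-j}\beta^{(l-j)}(r|k|),\qquad0\le j\le l.$$

These are $O(1)$ for $|k|\le1$ and $O(|k|^{l-(d+1)/2})$ otherwise. Therefore

$$|\partial^\alpha g_k|=O\big((1+|k|)^{|\alpha|-(d+1)/2}\big)\qquad(|\alpha|\le d).\tag{7}$$

We have $W_i=\int\hat\mu(k)\gamma_k\,dk$, where

$$\gamma_k=\chi(|k|/2^i)\,I_ig_k-\chi(|k|/2^{i-1})\,I_{i-1}g_k$$

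and the second term is omitted when $i=0$. This vanishes for $|k|\ge2^{i+1}$.

We claim that $|\gamma_k|=O(N^{-(d+1)/2})$ for all $k$. If $i=0$ or $|k|>N$, this follows from (7) with $\alpha=0$. Otherwise both cutoffs equal $1$, so $\gamma_k$ is a difference of two interpolation errors. By Taylor's theorem and (7), each is $O(N^{-d}(1+|k|)^{(d-1)/2})$, which proves the claim.

Translation by $(u/N,0)$ preserves both interpolation grids and multiplies $g_k$ by $e(k\cdot u/N)$. Put $H(k)=\hat\mu(k)\gamma_k(z)$, a smooth function of compact support. Then $y_z(u)=\int H(k)e(k\cdot u/N)\,dk$, which decays rapidly in $u$. Poisson summation gives

$$\sum_uy_z(u)e(u\cdot\xi)=N^d\sum_{n\in\mathbb Z^d}H\big(N(n-\xi)\big).$$

Only $O(1)$ terms on the right are nonzero, and each can be evaluated in polylogarithmic time. By Parseval, Cauchy–Schwarz and (5),

$$\|y_z\|_2^2=O\Big(N^d\int|H|^2\Big)=O\big(N^dN^{-d-1}E\big).\qquad∎$$

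The factor $1/N$ cancels the number of layers. So an entire level has only $O(E/\eta^2)$ knots at which $|W_i|\ge\eta$.

**Finding the Large Corrections.** The next lemma is a sparse Fourier transform in the style of [GL89, GMS05, HIKP12]. We prove it because we need a bound on every entry.

**Lemma 7.** *Let $y\in\ell^1(\mathbb Z^d)$ be real with $\|y\|_2^2\le M$, and let $N$ be a power of two. Suppose an oracle evaluates $a(\xi)=\sum_uy(u)e(u\cdot\xi)$ within $\eta/100$. With probability $1-\delta$ we can find a vector with $O(M/\eta^2)$ nonzero entries that is within $\eta$ of $y$ everywhere on $\{0,\dots,N-1\}^d$. The time is $1+M/\eta^2$, up to factors polylogarithmic in this quantity, $N$ and $1/\delta$.*

*Proof.* Let $T=\lceil C(1+\log N)(1+M/\eta^2)\rceil$ for a large constant $C$, and put $D(\theta)=\frac1T\sum_{j=0}^{T-1}e(j\theta)$. Draw $\xi,v\in[0,1]^d$ and $\rho\in[0,1]$ uniformly and independently. For $\tau=0$, and for each $\tau=2^{-b}\mathbf e_l$ with $1\le b\le\log_2N$ and $1\le l\le d$, define

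$$A_\tau(\theta)=\frac1T\sum_{j=0}^{T-1}a(\xi+\tau+jv)\,e(-j\theta)=\sum_uy(u)\,e(u\cdot(\xi+\tau))\,D(u\cdot v-\theta).$$

One fast Fourier transform evaluates $A_\tau$ at the $2T$ points $\theta\in(\rho+\mathbb Z)/(2T)$ modulo $1$.

Fix $u$, and let $\theta_u$ be the point nearest to $u\cdot v$. The offset $u\cdot v-\theta_u$ is uniform in $[-\frac1{4T},\frac1{4T}]$ and independent of $\xi$ and $v$. In particular $|D(u\cdot v-\theta_u)|\ge\frac12$. For $u'\ne u$, the number $u'\cdot v-\theta_u$ is uniform modulo $1$, so $|D(u'\cdot v-\theta_u)|^2$ has mean $1/T$.

Averaging over $\xi$ removes cross terms. The terms with $u'\ne u$ therefore contribute mean square at most $M/T$ to $A_\tau(\theta_u)$. By Chebyshev's inequality and a union bound over $\tau$, with probability at least $\frac34$ every computed $A_\tau(\theta_u)$ is within $\eta/20$ of its term for $u$.

Suppose this happens and $|y(u)|\ge\eta$. For $\tau=2^{-b}\mathbf e_l$, the argument of $A_\tau(\theta_u)/A_0(\theta_u)$ is within $2\arcsin(0.1)<\pi/2$ of the argument of $e(u_l/2^b)$. This determines the $b$-th bit of $u_l$ from the lower bits. Decode one candidate in this way from each of the $2T$ points. After $O(\log(2N/\delta))$ repetitions, with probability $1-\delta/2$ the candidates include every $u$ in the box with $|y(u)|\ge\eta$.

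Using fresh randomness, estimate $y(u)$ for each candidate by the real part of $A_0(\theta_u)e(-u\cdot\xi)/D(u\cdot v-\theta_u)$. Each estimate is within $\eta/10$ with probability at least $\frac34$. The medians of $O(\log(2N/\delta))$ repetitions are all that accurate with probability $1-\delta/2$. Keep the medians of absolute value at least $\eta/2$. Every kept entry has $|y(u)|\ge0.4\eta$, so there are $O(M/\eta^2)$ of them. Every other entry in the box has $|y(u)|<\eta$. ∎

> **Algorithm 2: SparseBalls**
> 1. Invert and round the points, and tabulate $\hat\mu$.
> 2. For each level $i\le L$, apply Lemma 7 with $\eta=\varepsilon/L$ to every layer. Let $\tilde W_i$ interpolate the recovered values.
> 3. Build the smallest quadtree that contains, for each $i$, all level-$i$ cubes on which $\tilde W_i$ is not identically zero.
> 4. In one downward pass, store the polynomial $\sum_i\tilde W_i$ at each leaf.

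**Runtime.** Each level contributes error $O(\eta)$, so the total error is $O(\varepsilon)$. By Lemmas 6 and 7, a level takes time

$$O(N)\cdot\tilde O\Big(1+\frac{E}{N\eta^2}\Big)=\tilde O(E/\varepsilon^2).$$

The same bound covers the size of the tree and Steps 3 and 4. A union bound over the $O(1/\varepsilon)$ layers controls the failure probability.

**Theorem 8.** *For a set with light shells, there is a structure of size $\tilde O(\kappa\varepsilon^{-d-2})$ that estimates the fraction of the set in any ball within $O(\varepsilon)$, in $O(\log(1/\varepsilon))$ time. It can be built with high probability in $\tilde O(m+\varepsilon^{-d}+\kappa\varepsilon^{-d-2})$ time. For a spread set its size is $\tilde O(\varepsilon^{-2})$.*

**Finding the Maximum Range.** An arbitrary Lipschitz $\phi$ cannot be optimized on a leaf in constant time. Instead we approximate the set of all attainable pairs $(\mu_R,\mu_B)$.

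For each pole, overlay the trees for $R$ and $B$. With $\kappa=\kappa_R+\kappa_B$, this gives $n=\tilde O(\kappa\varepsilon^{-d-2})$ cubes in total. Each carries polynomials $\tilde\mu_R,\tilde\mu_B$ with error at most $\varepsilon'$, where $\varepsilon\le\varepsilon'=O(\varepsilon)$. Write $\sigma=\mu_R+\mu_B$ and $\tilde\sigma=\tilde\mu_R+\tilde\mu_B$.

For $s\in[0,2]$, let $y^-(s)$ and $y^+(s)$ be the infimum and supremum of $\tilde\mu_R$ over all admissible parameters with $|\tilde\sigma-s|\le3\varepsilon'$. By quantifier elimination, one cube contributes $O(1)$ algebraic arcs of bounded degree to these functions. Their lower and upper envelopes can be computed in $\tilde O(n)$ time [SA95].

Let $\Gamma$ consist of the pairs $(s,y)$ in which $s$ is a multiple of $\varepsilon$ and $y$ runs through $[y^-(s),y^+(s)]$ in steps of $\varepsilon$. Then $|\Gamma|=O(\varepsilon^{-2})$. For every ball $h$ not containing the unit cube, $(\sigma(h),\mu_R(h))$ is within $O(\varepsilon)$ of $\Gamma$.

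Conversely, we can realize any $(s,y)\in\Gamma$ within $O(\varepsilon)$. Return to the original coordinates. The envelopes supply balls $h^-$ and $h^+$, both with $\sigma=s\pm O(\varepsilon)$, such that

$$\mu_R(h^-)-O(\varepsilon)\le y\le\mu_R(h^+)+O(\varepsilon).$$

We may assume that their centers have norm $O(1/\varepsilon)$. This is clear for a ball whose boundary misses the cube. Any other ball of radius above $1/\varepsilon$ can be replaced by the ball of radius $1/\varepsilon$ that is internally tangent to it at a point of the cube. Inside the cube, the two differ only within an $O(\varepsilon)$-shell.

Let $h(c)$ be the smallest ball centered at $c$ with $\sigma\ge s$. Weighted selection finds it in $O(m)$ time, and light shells give $\sigma(h(c))=s+O(\varepsilon)$.

Suppose two balls have centers within $\varepsilon$ of each other, and both have $\sigma=s\pm O(\varepsilon)$. Then their red masses differ by $O(\varepsilon)$. Indeed, making them concentric changes all masses by $O(\varepsilon)$. They are then nested, and the red mass between them is at most the $\sigma$-mass between them.

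So either $h(c)$ already works at the center of $h^-$ or of $h^+$, or the values $\mu_R(h(c))$ at these two centers bracket $y$. In the second case, $O(\log(1/\varepsilon))$ bisections of the segment between them find $c$ with $\mu_R(h(c))=y\pm O(\varepsilon)$.

To finish, evaluate $\phi(y,s-y)$ on $\Gamma$, clamping the arguments to $[0,1]$. Realize the best pair, and compare it with a ball containing all of $X$.

**Theorem 9.** *If $R$ and $B$ have light shells, then for every Lipschitz $\phi$ we can solve $\varepsilon$-Max-Ball with high probability in $\tilde O(m+\varepsilon^{-d}+\kappa\varepsilon^{-d-2})$ time. If both are spread, the time is $\tilde O(m+\varepsilon^{-d})$.*

Now let $X$ be random with $\varepsilon\ge(\log m)/m$, and take any coloring that gives each color a constant fraction of the points. Lemma 1 gives light shells and $\kappa=O(\varepsilon^d+(\log m)/m)$. For disks the time is then $\tilde O(m+1/(\varepsilon^4m))$. At the sampling accuracy $\varepsilon=m^{-1/2}$ this is $\tilde O(m)$, compared with $\tilde O(m^{3/2})$ from [MP21].

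## 5 Lower Bounds

We now show that the two terms of Theorem 5 are needed. Here $X$ consists of $m$ independent uniform points, the weights are $\pm1$, and the permitted error is $\varepsilon$. The query algorithm may know $X$ for free.

### 5.1 Lower Bound by Encoding

The first bound follows the known route from discrepancy to the size of summaries [Ale90, HY14]. We give the argument for our setting.

Divide the unit cube into $n=\ell^{-d}$ cubes of side $\ell$, where $n$ is a small constant times $\min(m,\varepsilon^{-2d/(d+1)})$. Call a cube *good* if the concentric cube of half its side contains at least $2^{-d-1}m/n$ points. By the Chebyshev and Markov inequalities, with probability $0.99$ all but $n/8$ cubes are good.

Take $2^{\Omega(n)}$ assignments of signs to the cubes, any two of which differ on at least $n/4$ cubes. Each defines a weighting of $X$.

**Lemma 10.** *Any two of these weightings differ by more than $2\varepsilon$ on some halfspace.*

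*Proof.* Let $\lambda$ be the difference of the two signed measures. In the interior of each cube where they differ, place a scaled copy of a fixed smooth nonnegative bump that equals $1$ on the concentric half-size cube. Give it the sign of $\lambda$ there, and let $g$ be the sum. The good cubes ensure that $\int g\,d\lambda=\Omega(1)$. Also $|k|^{d+1}\le\ell^{-d-1}(1+|\ell k|^{2d})$, so Plancherel gives $\int|k|^{d+1}|\hat g|^2=O(\ell^{-d-1})$.

Suppose $|\lambda(h)|\le2\varepsilon$ for all halfspaces. Add a point mass at the origin, where $g=0$, to make the total mass zero. Halfspace masses remain $O(\varepsilon)$. For each unit vector $\theta$, the function $t\mapsto\lambda(\{\theta\cdot x\le t\})$ now has bounded support, and its Fourier transform is $\hat\lambda(s\theta)/(2\pi\mathrm is)$. Plancherel and polar coordinates give $\int|k|^{-d-1}|\hat\lambda|^2=O(\varepsilon^2)$.

By Cauchy–Schwarz, $\int g\,d\lambda=O(\varepsilon\,n^{(d+1)/(2d)})$. This is a contradiction when the constant in $n$ is small enough. ∎

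No two of the weightings can share a data structure, which proves the following.

**Theorem 11.** *With probability $0.99$ over $X$, every structure that answers all halfspace queries within $\varepsilon$ needs $\Omega(\min(m,\varepsilon^{-2d/(d+1)}))$ bits for some weighting, whatever its query time.*

### 5.2 Lower Bound for Search Trees

For the second term we restrict the model. A *record* is a string of $b$ bits. A fixed decoder takes a record and a halfspace, and either declines or returns an estimate. A *record structure* for $\omega$ is a set of records such that every halfspace is answered by at least one of them, and every answer given is correct within $\varepsilon$.

A search tree gives one record per leaf, describing the path to the leaf and the data used along it. With their numbers suitably encoded, our trees and those of [MP21] have polylogarithmic $b$.

Assume $\Delta=\varepsilon m\ge1$. Put $q=b+2$ and $w=Cq^{d+2}(\Delta^2+\log m)/m$ for a large constant $C$. We may assume $w\le1/(4d)$, since otherwise the theorem below is trivial. Consider the $\Omega(w^{-d})$ *test halfspaces* $h_{a,t}$ with

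$$(a,t-\tfrac12)\in w\mathbb Z^d\cap[-\tfrac1{4d},\tfrac1{4d}]^d.$$

Over $[0,1]^{d-1}$, their boundaries have height between $\frac14$ and $\frac34$.

With high probability, every ellipsoid in the unit cube whose volume $v$ exceeds a large constant times $(\log m)/m$ contains at least $vm/2$ points. This is the relative approximation theorem for bounded VC-dimension [HS11]. By John's theorem, every convex subset of the cube of volume $v$ above a similar threshold then contains $\Omega(vm)$ points. Fix such an $X$, with no point on the boundary of a test halfspace.

**Lemma 12.** *Fix $q$ distinct test halfspaces and a proposed answer for each. For independent uniform signs $\omega$, all $q$ answers are correct with probability at most $2^{-q}$.*

*Proof.* Call the halfspaces $h_1,\dots,h_q$, and fix $i$. For $j\ne i$, the difference between the heights of $\partial h_i$ and $\partial h_j$ is a nonzero affine function with coefficients in $w\mathbb Z$. So it has absolute value at most $w/(4q)$ on at most a $1/(2q)$ fraction of $[0,1]^{d-1}$. Over at least half of this base, the vertical segment of half-length $w/(4q)$ centered on $\partial h_i$ therefore meets no other boundary.

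The other boundaries cut the unit cube into $O(q^d)$ convex cells. One of them is thus split by $h_i$ into two parts, each of volume $\Omega(w/q^{d+1})$. Each part contains $\Omega(Cq\Delta^2)$ points.

We can now greedily choose, for each $i$, a collection of $n=\Theta(C\Delta^2)$ pairs of points that are separated by $h_i$ and by no other $h_j$, with all $qn$ pairs disjoint.

Condition on the weights of the unpaired points and on the sum of the weights in each pair. A pair of sum zero contributes an independent sign to the halfspace that separates it, and nothing to the others. Hence the counts $m\nu(h_i)$ are conditionally independent. The $i$-th is a constant plus a sum of $n_i$ signs, where $n_i$ is its number of zero-sum pairs. It falls within $\Delta$ of a prescribed value with probability $O(\Delta/\sqrt{n_i+1})$.

The $n_i$ are independent and distributed as $\operatorname{Bin}(n,\frac12)$. Averaging over them bounds the probability by $(O(\Delta/\sqrt n))^q$, which is at most $2^{-q}$ for large $C$. ∎

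There are $2^b$ records. By a union bound, with probability at least $\frac34$, every record that answers $q$ or more test halfspaces makes an error. For such a weighting a record structure needs $\Omega(w^{-d}/q)$ records.

**Theorem 13.** *Let $\varepsilon\ge1/m$. With high probability over $X$, there is a weighting for which every record structure has at least $(\varepsilon^2m)^{-d}/(b\log m)^{O(1)}$ records.*

The term $\varepsilon^{-2d/(d+1)}$ exceeds $(\varepsilon^2m)^{-d}$ exactly when it is smaller than $m$. So Theorems 11 and 13 together match Theorem 5 for search trees, up to logarithmic factors, over its whole range.

For worst-case locations, take $\lceil1/\varepsilon\rceil$ random points and repeat each equally often. Theorem 13 then gives $\tilde\Omega(\varepsilon^{-d})$ records, so the size bound of [MP21] is nearly optimal in this model.

## 6 Conclusions and Discussion

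The number of distinguishable ranges does not determine the cost of counting or scanning. When the locations are well distributed, no choice of colors can make the counting function irregular near more than a few of those ranges. For halfspaces this determines the space of a search tree up to logarithmic factors. For balls the irregularities can be found without enumeration, which removes a factor $1/\varepsilon$ from the scan.

Our upper bounds do not apply to worst-case locations, and Theorem 13 does not cover structures that combine several independently addressed records. It would be interesting to know whether those can beat $(\varepsilon^2m)^{-d}$ with polylogarithmic query time. The halfspace tree is also built no faster than the larger structure it replaces. Finally, for balls on spread sets, can the space be reduced from $\tilde O(\varepsilon^{-2})$ to the halfspace bound $\varepsilon^{-2d/(d+1)}$?

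## References

- [ADH05] E. Arias-Castro, D. Donoho, X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inf. Theory*, 2005.
- [Ale90] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.
- [AMX12] S. Arya, D. Mount, J. Xia. Tight lower bounds for halfspace range searching. *Discrete Comput. Geom.*, 2012.
- [AV26] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
- [BC87] J. Beck, W. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.
- [BLMT22] G. Blanc, J. Lange, A. Malik, L.-Y. Tan. On the power of adaptivity in statistical adversaries. *COLT*, 2022.
- [BS67] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.
- [BS08] S. Brenner, L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, 2008.
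- [Cha89] B. Chazelle. Lower bounds on the complexity of polytope range searching. *J. Amer. Math. Soc.*, 1989.
- [Fis26] N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162.
- [FM10] G. da Fonseca, D. Mount. Approximate range searching: the absolute model. *Comput. Geom.*, 2010.
- [FPR26] R. Ferreira Pinto Jr., D. Palit, S. Raskhodnikova. Computational complexity in property testing. *SODA*, 2026.
- [GL89] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- [GMS05] A. Gilbert, S. Muthukrishnan, M. Strauss. Improved time bounds for near-optimal sparse Fourier representations. *SPIE Wavelets XI*, 2005.
- [Gow10] W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Math. Soc.*, 2010.
- [HAKI12] H. Hassanieh, F. Adib, D. Katabi, P. Indyk. Faster GPS via the sparse Fourier transform. *MobiCom*, 2012.
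- [HIKP12] H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.
- [HS11] S. Har-Peled, M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.*, 2011.
- [HY14] Z. Huang, K. Yi. The communication complexity of distributed $\varepsilon$-approximations. *FOCS*, 2014.
- [Kul97] M. Kulldorff. A spatial scan statistic. *Comm. Statist. Theory Methods*, 1997.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [Mat93] J. Matoušek. Range searching with efficient hierarchical cuttings. *Discrete Comput. Geom.*, 1993.
- [Mat95] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.
- [Meg84] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM*, 1984.
- [MOP26] A. Munteanu, S. Omlor, J. M. Phillips. Hardness of high-dimensional linear classification. *SoCG*, 2026.
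- [MP21] M. Matheny, J. M. Phillips. Approximate maximum halfspace discrepancy. *ISAAC*, 2021. arXiv:2106.13851.
- [Nat86] F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.
- [RTTV08] O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.
- [SA95] M. Sharir, P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.
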